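\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tT}{\mathtt{T}}
\newcommand{\tU}{\mathtt{U}}
\newcommand{\tV}{\mathtt{V}}
\newcommand{\tF}{\mathtt{F}}
\newcommand{\tp}{^{\mathrm{T}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{Prob}{Problem}
\newtheorem{que}{Question}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Fiber Chaos of Linear Inclusion Systems with Polynomially Growing Products: the Sharp Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given finitely many real nonsingular $d$-by-$d$ matrices, a switching law is fiber-chaotic in the sense of Dai, Huang, Huang and Xiao if every nonzero trajectory that it governs is unbounded and accumulates at the origin. Their main sufficient condition for fiber chaos requires a product of norm less than $1$. We determine, on the polynomial scale, how badly this requirement can fail. Let $d\ge2$ and $\alpha,\beta\ge0$. There is a system in which all products of length $n$ have norm at least $cn^\alpha$, and which has a fiber-chaotic law $\sigma$ with
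\begin{equation*}
\liminf_{n\to\infty}n^\beta\|x_n(x_0,\sigma)\|=0\quad\forall x_0\in\R^d,
\end{equation*}
if and only if $\alpha+\beta<1$. In that case three triangular matrices suffice, and a generic law has these properties. In dimension $21$ the same range of exponents is realized by rational matrices with the spectral radius in place of the norm, every periodic law being exponentially unstable. It also follows that if one law gives $\liminf n\|x_n(x_0,\sigma)\|<\infty$ for all $x_0$, then some product is a contraction; for $d\ge2$ no smaller power of $n$ has this property.
\end{abstract}

\begin{keyword}
Linear inclusion system\sep fiber-chaotic switching law\sep minimal growth of matrix products\sep stabilization radius\sep periodically unstable system.

\medskip
\MSC[2020] 93C30\sep 15A60\sep 37B55
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

A single linear map of $\R^d$ has no trajectory that is unbounded and also returns arbitrarily close to the origin. Switching between several linear maps does produce such trajectories, and Shorten \textit{et al.}~\cite{SWMWK} asked how chaotic behavior can be recognized from the constituent subsystems. Following Li and Yorke~\cite{LY}, Dai \textit{et al.}~\cite{DHHX} called a switching law \textit{fiber-chaotic} if it makes every nonzero trajectory oscillate in this way. They proved that a generic law is fiber-chaotic when the matrices are nonsingular, one product contracts all vectors and another product expands all vectors~\cite[Theorem~1.2]{DHHX}. They also proved that there is no fiber chaos if all periodic laws are stable~\cite[Theorem~5.3]{DHHX}.

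The contracting product is what allows one law to deal with all initial states. If the law may depend on the initial state, then no such product is needed, as was observed by Stanford and Urbano~\cite{SU}; see \cite{JM,DJM} for the quantitative theory. The second mechanism proposed in \cite[Theorem~1.3]{DHHX} also does without a contracting product, although the law built in its proof depends on the initial state. That mechanism uses a rotation subsystem, so there are still products of every length with norm $1$. In the other direction, M\"uller and Vr\v{s}ovsk\'y~\cite{MV} deduced from Ball's plank theorem~\cite{Ball} that if operators $A_n$ satisfy $\sum\|A_n\|^{-1}<\infty$, then $\|A_nx\|\to\infty$ for some $x$. Hence fiber chaos is impossible when all products grow at least like $n^\alpha$ with $\alpha>1$. We know of no earlier example of a fiber-chaotic system in which all long products are large. This leads to the following problem.

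\begin{Prob}
How fast can all the products of a fiber-chaotic system grow, and how closely can its trajectories then return to the origin?
\end{Prob}

In this paper we solve this problem on the polynomial scale, both for the norms and for the spectral radii of the products.

\subsection{Basic concepts}\label{sec1.1}

Throughout, $\bK=\{1,\dotsc,K\}$ and $S_1,\dotsc,S_K$ are real \textit{nonsingular} $d$-by-$d$ matrices. We consider the linear inclusion system
\begin{equation}\label{eq1.1}
x_n\in\{S_kx_{n-1}\}_{k\in\bK},\quad x_0\in\R^d\textrm{ and }n\ge1.
\end{equation}
The space $\varSigma_{\bK}^+=\bK^{\mathbb{N}}$ of switching laws carries the product topology, and a subset is \textit{residual} if it contains a dense $G_\delta$-set. The trajectory of $x_0$ under a law $\sigma$ is $x_n(x_0,\sigma)=S_{\sigma(n)}\dotsm S_{\sigma(1)}x_0$. For a word $w=w_1\dotsm w_n$ of length $|w|=n$ we write $S(w)=S_{w_n}\dotsm S_{w_1}$, and we use the same convention for other families of matrices. Let $\|\cdot\|$ be the Euclidean norm or its operator norm, let $\rho(\cdot)$ be the spectral radius, and put
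\begin{equation*}
m_n=\min_{|w|=n}\|S(w)\|\quad\textrm{and}\quad r_n=\min_{|w|=n}\rho(S(w))\le m_n.
\end{equation*}

\begin{defn}\label{def1.1}
Let $\beta\ge0$. A law $\sigma\in\varSigma_{\bK}^+$ is \textit{fiber-chaotic of order $\beta$} for System~(\ref{eq1.1}) if
\begin{equation*}
\liminf_{n\to\infty}n^\beta\|x_n(x_0,\sigma)\|=0\quad\textrm{and}\quad\limsup_{n\to\infty}\|x_n(x_0,\sigma)\|=\infty\quad\forall x_0\in\R^d\setminus\{0\}.
\end{equation*}
\end{defn}

Order $0$ is the fiber chaos of \cite[Definition~1.1]{DHHX}, and the condition becomes stronger as $\beta$ increases.

We will use two exponential rates. The \textit{joint spectral radius} is $\widehat\rho=\lim_{n\to\infty}\max_{|w|=n}\|S(w)\|^{1/n}$. The \textit{stabilization radius} $\widetilde\rho$ of Jungers and Mason~\cite{JM} is the infimum of the numbers $\lambda>0$ for which there is a constant $C$ such that every $x_0$ has a law $\sigma$, depending on $x_0$, with
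\begin{equation*}
\|x_n(x_0,\sigma)\|\le C\lambda^n\|x_0\|\quad\forall n\ge0.
\end{equation*}
Nonsingularity gives $\widetilde\rho>0$. System~(\ref{eq1.1}) is called \textit{pointwise stabilizable} if $\widetilde\rho<1$. Every system with a fiber-chaotic law has this property (Lemma~\ref{lem2.1} below).

\subsection{Main statements}\label{sec1.2}

Our first theorem describes exactly which rates of growth and of return can coexist.

\begin{theorem}\label{thm1.2}
Let $d\ge2$ and $\alpha,\beta\ge0$. The following are equivalent.
\begin{enumerate}
\item[$(1)$] Some $d$-dimensional System~$(\ref{eq1.1})$ satisfies $\inf_n n^{-\alpha}m_n>0$ and has a fiber-chaotic law of order $\beta$.
\item[$(2)$] $\alpha+\beta<1$.
\end{enumerate}
If $(2)$ holds, there is a system of three upper triangular matrices such that $(n/4)^\alpha\le m_n\le4n^\alpha$ for all $n\ge1$ and the fiber-chaotic laws of order $\beta$ form a residual set.
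\end{theorem}

In the plane the three matrices are
\begin{equation}\label{eq1.2}
T=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad
U=2^{-p}\begin{pmatrix}2&0\\0&1\end{pmatrix},\quad
V=2^{-q}\begin{pmatrix}1&-1\\0&2\end{pmatrix},\quad\textrm{where }p,q>0\textrm{ and }p+q\le1.
\end{equation}
They realize $\alpha=1-p-q$ and every $\beta<p$. For instance, if $p=q=0.005$ then each of the $3^n$ products of length $n$ has norm at least $(n/4)^{0.99}$, and yet a generic law brings every initial state arbitrarily close to the origin.

The theorem of \cite{MV} yields $\alpha+\beta\le1$, and for a general sequence of matrices one cannot do better (Remark~\ref{rem2.3}). The strict inequality comes from the next result, which gains a power of $n$ by using the products that do not occur along the given law.

\begin{theorem}\label{thm1.3}
Let System~$(\ref{eq1.1})$ be pointwise stabilizable, and let $\inf_nn^{-\alpha}m_n>0$ for some $\alpha\ge0$. Then
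\begin{equation}\label{eq1.3}
\theta:=\max\left\{\frac12,\ \frac{\log\widehat\rho}{\log\widehat\rho-\log\widetilde\rho}\right\}<1,
\end{equation}
and for every $\gamma>\theta$ and every $\sigma\in\varSigma_{\bK}^+$,
\begin{equation*}
\lim_{n\to\infty}n^{\gamma-\alpha}\|x_n(x_0,\sigma)\|=\infty\quad\textrm{for Lebesgue-a.e. }x_0\in\R^d.
\end{equation*}
In particular, if there is a fiber-chaotic law of order $\beta$, then $\alpha+\beta\le\theta$.
\end{theorem}

For each value of $\theta$ in $[1/2,1)$ the last bound is optimal; see Proposition~\ref{prop3.5}. The case $\alpha=0$ of the two theorems gives a criterion for the existence of a contracting product.

\begin{cor}\label{cor1.4}
If System~$(\ref{eq1.1})$ has a law $\sigma$ such that $\liminf_{n\to\infty}n\|x_n(x_0,\sigma)\|<\infty$ for all $x_0\in\R^d$, then $\|S(w)\|<1$ for some word $w$. For every $d\ge2$ this becomes false if the factor $n$ is replaced by $n^\beta$ with $\beta<1$.
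\end{cor}

The matrix $T$ is unipotent, so $r_n\le1$ for the system (\ref{eq1.2}). In fact $r_n$ is bounded for every triangular fiber-chaotic system (Remark~\ref{rem4.3}). One might therefore expect fiber chaos to force long periodic laws with bounded multipliers. Our third theorem shows that it does not, and that the spectral radii admit the same exponents as the norms.

\begin{theorem}\label{thm1.5}
Let $\alpha,\beta\ge0$ and $\alpha+\beta<1$. There is a System~$(\ref{eq1.1})$ consisting of $25$ rational $21$-by-$21$ matrices such that
\begin{equation*}
\inf_{n\ge1}r_n>1,\quad \inf_{n\ge1}n^{-\alpha}r_n>0,
\end{equation*}
and the fiber-chaotic laws of order $\beta$ form a residual set.
\end{theorem}

Since $r_n\le m_n$, this range of exponents is optimal by Theorem~\ref{thm1.2}. Thus periodical stability excludes fiber chaos, whereas periodical instability does not, even when every law of period $n$ has a multiplier of modulus at least $cn^{0.99}$.

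\begin{remark}
The systems of Theorems~\ref{thm1.2} and \ref{thm1.5} have lower spectral radius $\lim m_n^{1/n}=1$. Bousch and Mairesse~\cite{BoMa} gave a diagonal pair with lower spectral radius $1$ and $r_n>1$ for all $n$, but there $r_n$ is bounded; see \cite{BM} for more on the non-attainment of the lower spectral radius. Fractional polynomial growth of the \textit{largest} product in the case $\widehat\rho=1$ has been studied in \cite{PJ,VM,CS}. Those systems are never fiber-chaotic, by \cite[Theorem~5.1]{DHHX}.
\end{remark}

\subsection{Outline}
In Section~\ref{sec2} we prove an inequality for the two largest singular values of a product, and deduce Theorem~\ref{thm1.3}. In Section~\ref{sec3} we study the matrices (\ref{eq1.2}) and prove Theorem~\ref{thm1.2} and Corollary~\ref{cor1.4}. In Section~\ref{sec4} we build matrices that penalize every error in binary counting, and use them to prove Theorem~\ref{thm1.5}. Section~\ref{sec5} contains a remark on pointwise fiber chaos and two questions.

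\section{Singular values and a lower bound for trajectories}\label{sec2}

This section is devoted to Theorem~\ref{thm1.3}.

\subsection{Pointwise stabilizability and the second singular value}

We begin with a standard compactness argument; compare \cite[Proposition~1]{JM}.

\begin{lem}\label{lem2.1}
If some law $\sigma$ satisfies $\liminf_{n\to\infty}\|x_n(x_0,\sigma)\|=0$ for all $x_0\in\R^d$, then $\widetilde\rho<1$.
\end{lem}

\begin{proof}
The open sets $\{x\colon\|S(w)x\|<1/2\}$ cover the unit sphere. So there is an $\ell$ such that the norm of any vector is at least halved by a nonempty word of length at most $\ell$. Concatenating such words gives, for each $x_0$, a trajectory with $\|x_n\|\le C2^{-n/\ell}\|x_0\|$, where $C$ does not depend on $x_0$.
\end{proof}

Let $s_1(A)\ge s_2(A)\ge\dotsm$ be the singular values of $A$. If $s_1$ is much larger than $s_2$, then the norm of a product can be lowered by appending a word that contracts its principal output direction. The idea of mixing singular values in this way is familiar from the study of the lower spectral radius~\cite{BM}, where the mixing is obtained by perturbing the matrices.

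\begin{lem}\label{lem2.2}
Under the hypotheses of Theorem~\ref{thm1.3}, we have $d\ge2$ and $\theta<1$. For each $t\in(\theta,1)$ there is a constant $c_t>0$ such that
\begin{equation*}
s_1(S(w))^t\,s_2(S(w))^{1-t}\ge c_t|w|^\alpha
\end{equation*}
for all nonempty words $w$.
\end{lem}

\begin{proof}
Let $m_n\ge cn^\alpha$ with $c>0$. Then $\widehat\rho\ge1>\widetilde\rho$, so $\theta<1$. If $d=1$, then $\widetilde\rho<1$ would force $m_n\to0$; hence $d\ge2$.

Since $t>\theta$, we have $\widehat\rho^{\,1-t}\widetilde\rho^{\,t}<1$. Choose $\Lambda>\widehat\rho$ and $\lambda\in(\widetilde\rho,1)$ with $\Lambda^{1-t}\lambda^t\le1$, that is, $\Lambda\le(\Lambda/\lambda)^t$. Let $A=S(w)$ and $s_i=s_i(A)$. The singular value decomposition gives
\begin{equation*}
A=s_1yz\tp+A',\quad\textrm{where }\|y\|=\|z\|=1\textrm{ and }\|A'\|=s_2.
\end{equation*}
Let $k\ge0$ be the least integer with $(\Lambda/\lambda)^k\ge s_1/s_2$. Then
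\begin{equation*}
\lambda^ks_1\le\Lambda^ks_2\quad\textrm{and}\quad\Lambda^k\le\Lambda(s_1/s_2)^t.
\end{equation*}
By the definitions of $\widetilde\rho$ and $\widehat\rho$, there is a product $B$ of length $k$ with $\|By\|\le C\lambda^k$ and $\|B\|\le C\Lambda^k$, where $C$ does not depend on $w$. As $BA$ is a product of length at least $|w|$,
\begin{equation*}
c|w|^\alpha\le\|BA\|\le C\lambda^ks_1+C\Lambda^ks_2\le2C\Lambda\,s_1^ts_2^{1-t}.
\end{equation*}
This proves Lemma~\ref{lem2.2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1.3}}

We now estimate the volume of the set of states that a product makes small. Estimates of this kind were used in \cite{DJM} to bound $\widetilde\rho$ from below.

\begin{proof}[Proof of Theorem~\ref{thm1.3}]
Fix $\sigma$ and $\gamma>\theta$, and choose $t$ with $\theta<t<\min\{1,\gamma\}$. Given an integer $N\ge1$, put $\varepsilon_n=Nn^{\alpha-\gamma}$ and
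\begin{equation*}
E_n=\left\{x_0\in\R^d\colon\|x_0\|\le1,\ \|x_n(x_0,\sigma)\|\le\varepsilon_n\right\}.
\end{equation*}
Let $s_i$ be the singular values of $S_{\sigma(n)}\dotsm S_{\sigma(1)}$. In suitable orthonormal coordinates $E_n$ lies in a box with half-sides $\min\{1,\varepsilon_n/s_i\}$. Since $t>1/2$, we have $\min\{1,a\}\le a^{(1-t)/t}$ for all $a>0$. Hence, by Lemma~\ref{lem2.2},
\begin{equation*}
\mathrm{vol}(E_n)\le2^d\,\frac{\varepsilon_n}{s_1}\left(\frac{\varepsilon_n}{s_2}\right)^{(1-t)/t}
=2^d\left(\frac{\varepsilon_n}{s_1^ts_2^{1-t}}\right)^{1/t}\le2^d(N/c_t)^{1/t}\,n^{-\gamma/t}.
\end{equation*}
This is summable. By the Borel--Cantelli lemma, almost every $x_0$ in the unit ball satisfies $n^{\gamma-\alpha}\|x_n(x_0,\sigma)\|>N$ for all large $n$. Since $N$ is arbitrary and the system is linear, the stated limit follows. If $\alpha+\beta>\theta$, then the choice $\gamma=\alpha+\beta$ shows that no law is fiber-chaotic of order $\beta$.
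\end{proof}

\begin{remark}\label{rem2.3}
It matters that the growth hypothesis concerns all products. For $n\ge3$, let $A_n$ be the rotation through the angle $\log\log n$ followed by $\mathrm{diag}(n,1/\log n)$. Then $\|A_n\|=n$. The angles tend to infinity with increments at most $1/(n\log n)$. So for every unit vector $x$ there are infinitely many $n$ with $\|A_nx\|\le\sqrt2/\log n$, and also $\limsup\|A_nx\|=\infty$. Thus a single sequence of matrices can reach the endpoint $(\alpha,\beta)=(1,0)$.
\end{remark}

\section{Fiber chaos with growing norms}\label{sec3}

In this section we prove Theorem~\ref{thm1.2}. Lemmas~\ref{lem3.2} and \ref{lem3.4} will be used again in Section~\ref{sec4}.

\subsection{A criterion for generic fiber chaos}

The Baire category argument of \cite[Section~4.1]{DHHX} makes all states small at the same time. We need a version in which the time depends on the state.

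\begin{defn}\label{def3.1}
A compact set $Q\subset\R^d$ is \textit{$\beta$-served} if for every $\varepsilon>0$ there is a word $v$ with the following property: for each $x\in Q$ there are nonempty prefixes $v',v''$ of $v$ such that
\begin{equation}\label{eq3.1}
|v'|^\beta\|S(v')x\|<\varepsilon\quad\textrm{and}\quad\|S(v'')x\|>1/\varepsilon.
\end{equation}
\end{defn}

\begin{lem}\label{lem3.2}
The following hold for System~$(\ref{eq1.1})$.
\begin{enumerate}
\item[$(1)$] If $S(w)Q$ is $\beta$-served, then so is $Q$. Moreover one can take $v$ beginning with $w$, and $v',v''$ longer than $w$.
\item[$(2)$] Suppose that $\R^d\setminus\{0\}$ is a countable union of compact sets $Q$ such that $S(w)Q$ is $\beta$-served for every word $w$. Then the fiber-chaotic laws of order $\beta$ form a residual set.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), apply the definition to $S(w)Q$ with $\varepsilon/(|w|+1)^\beta$ in place of $\varepsilon$, and use $|wv'|\le(|w|+1)|v'|$.

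For (2), let $Q$ be one of the given sets and let $N\ge1$. Consider the laws that begin with a word $v$ as in Definition~\ref{def3.1}, with $\varepsilon=1/N$ and with all the prefixes $v',v''$ of length at least $N$. These laws form an open set. By (1) this set meets the cylinder of every word $w$ with $|w|\ge N$, so it is dense. A law that lies in all of these countably many sets is fiber-chaotic of order $\beta$.
\end{proof}

\subsection{Three triangular matrices}

Up to scalar factors, the matrices (\ref{eq1.2}) are
\begin{equation*}
G_{\tT}=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad
G_{\tU}=\begin{pmatrix}2&0\\0&1\end{pmatrix},\quad
G_{\tV}=\begin{pmatrix}1&-1\\0&2\end{pmatrix}.
\end{equation*}
The letter $\tV$ can cancel the shear produced by $\tT$. The next lemma shows that doing so makes a diagonal entry large.

\begin{lem}\label{lem3.3}
For every word $w$ of length $n$ in the letters $\tT,\tU,\tV$, the matrix $G(w)$ has an entry of modulus at least $n/4$. Consequently every product of $n$ of the matrices $(\ref{eq1.2})$ has norm at least $(n/4)^{1-p-q}$.
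\end{lem}

\begin{proof}
Let $w$ contain $N$ letters $\tT$, $i$ letters $\tU$ and $j$ letters $\tV$. Let $i_l$ and $j_l$ count the letters $\tU$ and $\tV$ before position $l$, and put $g_l=2^{j_l+i-i_l}\ge1$. Induction on $n$ gives
\begin{equation}\label{eq3.2}
G(w)=\begin{pmatrix}2^i&b\\0&2^j\end{pmatrix},\quad\textrm{where }b=\sum_{w_l=\tT}g_l-\sum_{w_l=\tV}g_l.
\end{equation}
Put $M=\max\{2^i,2^j,|b|\}$. We claim that $N\le3M$, and we may assume $N\ge1$.

Among the positions of the letter $\tT$, choose $h$ with $g_h$ least. Let $l$ be a position of the letter $\tV$, so that
\begin{equation*}
g_l/g_h=2^{j_l-j_h}\,2^{i_h-i_l}.
\end{equation*}
Distinct such positions have distinct values of $j_l$. If $l>h$, then $g_l/g_h\le2^{j_l}$ and $j_l<j$, so these ratios sum to at most $2^j$. If $l<h$, then $g_l/g_h\le2^i2^{j_l-j_h}$ and $j_l<j_h$, so these ratios sum to at most $2^i$. Therefore
\begin{equation*}
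b\ge g_h(N-2^i-2^j).
\end{equation*}
As $g_h\ge1$, we obtain $N\le2^i+2^j+|b|\le3M$, as claimed. Since $i,j\le M/2$, it follows that $n\le4M$.

The corresponding product of the matrices (\ref{eq1.2}) is $2^{-pi-qj}G(w)$. Its norm is at least $M^{1-p-q}$, because $2^i\le M$ and $2^j\le M$. This completes the proof of Lemma~\ref{lem3.3}.
\end{proof}

We write points of the plane as $(\xi,\eta)$. The next lemma brings a whole compact set near the origin, different points arriving at different times.

\begin{lem}\label{lem3.4}
Let $T,U,V$ be as in $(\ref{eq1.2})$, let $Q\subset\R^2$ be a compact set on which $\eta\ne0$, and let $\varepsilon>0$. There are $j\ge1$ and $C>0$ such that, for all $x\in Q$ and $i\ge1$,
\begin{equation*}
\|V^jx\|>1/\varepsilon\quad\textrm{and}\quad\|T^tU^iV^jx\|\le C2^{-pi}\ \textrm{ for some integer }t\in[2^{i-1},2^{i+1}].
\end{equation*}
\end{lem}

\begin{proof}
In the coordinates $\tau=\xi/\eta$ and $\eta$, the three maps are
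\begin{equation}\label{eq3.3}
T\colon(\tau,\eta)\mapsto(\tau+1,\eta),\quad
U\colon(\tau,\eta)\mapsto(2\tau,2^{-p}\eta),\quad
V\colon(\tau,\eta)\mapsto\left(\frac{\tau-1}2,\,2^{1-q}\eta\right).
\end{equation}
Thus $V$ halves $\tau+1$, and it expands $\eta$ because $q<1$. Fix $j$ so large that $|\eta|>1/\varepsilon$ and $-3/2\le\tau\le-1/2$ on $V^jQ$. On $U^iV^jQ$ we then have $2^{i-1}\le-\tau\le3\cdot2^{i-1}$ and $|\eta|\le C'2^{-pi}$, with $C'$ independent of $i$. After $t=\lceil-\tau\rceil$ applications of $T$ the slope lies in $[0,1)$, so the norm is at most $\sqrt2\,C'2^{-pi}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1.2} and sharpness of Theorem~\ref{thm1.3}}

\begin{proof}[Proof of Theorem~\ref{thm1.2}]
Lemma~\ref{lem2.1} and Theorem~\ref{thm1.3} show that (1) implies (2). Conversely, let $\alpha+\beta<1$. Choose $p\in(\beta,1-\alpha)$ and put $q=1-\alpha-p>0$. Write $x=(\xi,\eta,z)$ with $z\in\R^{d-2}$, and define
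\begin{equation*}
S_{\tT}=T\oplus\tfrac12I_{d-2},\quad S_{\tU}=U\oplus2I_{d-2},\quad S_{\tV}=V\oplus\tfrac12I_{d-2}.
\end{equation*}

Step 1). Lemma~\ref{lem3.3} gives $m_n\ge(n/4)^\alpha$. For the upper bound take $w=\tU^i\tT^{n-2i}\tV^i$ with $i=\lfloor\log_2n\rfloor$. In (\ref{eq3.2}) we have $b=(n-2i)-(2^i-1)$, so all entries of $G(w)$ have modulus at most $n$. The planar block of $S(w)$ therefore has norm at most $2n\cdot2^{-(p+q)i}\le4n^\alpha$. The other block has norm at most $1$. Hence $m_n\le4n^\alpha$.

Step 2). Let $Q$ be a compact subset of $\{\eta\ne0\}$ and let $\varepsilon>0$. Take $j$ from Lemma~\ref{lem3.4}, applied to the projection of $Q$ to the plane, and consider
\begin{equation*}
v=\tV^j\,\tU^i\,\tT^{2^{i+1}}.
\end{equation*}
For $x\in Q$ let $v''=\tV^j$ and $v'=\tV^j\tU^i\tT^t$, with $t$ as in that lemma. The word $v'$ multiplies $z$ by $2^{i-j-t}$, which is $O(2^{-i})$ since $t\ge2^{i-1}$. Also $|v'|=O(2^i)$. Thus $|v'|^\beta\|S(v')x\|=O(2^{(\beta-p)i})$ uniformly on $Q$, and (\ref{eq3.1}) holds when $i$ is large. So $Q$ is $\beta$-served.

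Step 3). Let $Q$ be a compact subset of $\{\eta=0\}\setminus\{0\}$. On the invariant hyperplane $\{\eta=0\}$, the word $\tV^j$ multiplies norms by at most $2^{-qj}$ and the word $\tU^i$ multiplies them by at least $2^{(1-p)i}$. Taking $v'=\tV^j$ and $v=v''=\tV^j\tU^i$, with first $j$ and then $i$ large, shows that $Q$ is $\beta$-served.

The sets $\{\eta\ne0\}$ and $\{\eta=0\}\setminus\{0\}$ are invariant, and each is a countable union of compact sets. Lemma~\ref{lem3.2} now completes the proof of Theorem~\ref{thm1.2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1.4}]
The system is pointwise stabilizable by Lemma~\ref{lem2.1}. If $m_n\ge1$ for all $n$, then Theorem~\ref{thm1.3} with $\alpha=0$ and $\gamma=1$ contradicts the hypothesis. The second assertion follows from the case $\alpha=0$ of Theorem~\ref{thm1.2}.
\end{proof}

The same matrices show that the constant in Theorem~\ref{thm1.3} cannot be lowered.

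\begin{prop}\label{prop3.5}
Let $1/2\le\theta_0<1$ and $0\le\alpha\le2\theta_0-1$. There is a planar system with $m_n\ge(n/4)^\alpha$ for all $n$, whose constant $(\ref{eq1.3})$ equals $\theta_0$, and which has fiber-chaotic laws of every order $\beta\ge0$ with $\alpha+\beta<\theta_0$.
\end{prop}

\begin{proof}
Put $q=1-\theta_0$ and $p=\theta_0-\alpha\ge q$, and take the four matrices $T$, $U$, $V$ and $TU$. The bound on $m_n$ follows from Lemma~\ref{lem3.3}, and the laws constructed above remain available for every $\beta<p$. The joint spectral radius of a triangular family is the largest modulus of a diagonal entry, so $\widehat\rho=2^{1-q}$. It remains to show that $\widetilde\rho=2^{-q}$.

The invariant line $\{\eta=0\}$ gives $\widetilde\rho\ge2^{-q}$, and on this line $V$ attains that rate. If $\eta\ne0$, we use
\begin{equation*}
V^j(\xi,\eta)=2^{-qj}(\xi+\eta-2^j\eta,\ 2^j\eta).
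\end{equation*}
Apply $V$ until the first $j\ge0$ with $2^j|\eta|\ge|\xi+\eta|$. Up to that time $\|x_n\|\le C2^{-qn}\|x_0\|$ with an absolute constant $C$. Now $\tau\in[-2,0]$, and at most one application of $T$ gives $\tau\in[-1,0]$. By (\ref{eq3.3}), at each later step either $U$ or $TU$ keeps $\tau$ in $[-1,0]$, and it multiplies $\eta$ by $2^{-p}\le2^{-q}$. Hence $\widetilde\rho\le2^{-q}$.
\end{proof}

\section{Fiber chaos with growing spectral radii}\label{sec4}

To prove Theorem~\ref{thm1.5} we must make every periodic law unstable, while keeping one aperiodic law along which the shear $T$ can be applied many times at polynomial cost. The aperiodic law will list the positive integers in binary. A periodic list cannot increase by $1$ at every step, and we will charge a large factor for each failure.

\subsection{A binary counter}\label{sec4.1}

We store integers in matrix entries and test an equality by a square. Both devices are borrowed from undecidability proofs for matrix products; see \cite{Pat,BC}. For $a\in\{0,1\}$ let
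\begin{equation*}
P_a=\begin{pmatrix}2&0&a\\0&1&0\\0&0&1\end{pmatrix},\quad
R_a=\begin{pmatrix}1&0&0\\0&2&a\\0&0&1\end{pmatrix},\quad\textrm{and let}\quad
e=\begin{pmatrix}1\\1\\1\end{pmatrix},\quad f=\begin{pmatrix}-1\\1\\-1\end{pmatrix}.
\end{equation*}
For a binary word $u$, possibly empty, let $\langle u\rangle$ be the integer with binary expansion $1u$. This is a bijection onto the positive integers, and $2^{|u|}\le\langle u\rangle<2^{|u|+1}$. For any two binary words,
\begin{equation}\label{eq4.1}
R(u')P(u)e=(\langle u\rangle,\langle u'\rangle,1)\tp\quad\textrm{and so}\quad f\tp R(u')P(u)e=\langle u'\rangle-\langle u\rangle-1.
\end{equation}

Fix an integer $k\ge2$, and put $L=2^k$ and $\delta=2^{-2k-6}$. Let $Z\cong\R^{19}$ be the space of quadruples $(s,X,Y,H)$, where $s\in\R$ and $X,Y,H$ are real symmetric $3$-by-$3$ matrices. For the digits $a\in\{0,1\}$ and a separator $\#$, define linear maps of $Z$ by
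\begin{align*}
D_a(s,X,Y,H)&=\left(s,\ LP_aXP_a\tp,\ R_aYR_a\tp,\ \delta H\right),\\
D_\#(s,X,Y,H)&=\left(s',\ H+s'ee\tp,\ LX,\ Y\right),\quad\textrm{where }s'=s+f\tp Yf.
\end{align*}
These three maps have rational entries and are nonsingular. They preserve the cone on which $s\ge0$ and $X,Y,H$ are positive semidefinite. Informally, $X$ records a number, $Y$ compares it with the next one, and $s$ collects the penalties. A nonsingular map cannot erase the used data, so they are moved to $H$ and damped there.

Consider a law of the form $u_1\#u_2\#\dotsm$ with binary words $u_j$. Put $\ell_j=|u_j|$ and $M_j=R(u_{j+1})P(u_j)$. Let $(s_j,X_j,Y_j,H_j)$ be the state just after the $j$-th separator, the index $0$ denoting the initial state. For $j\ge1$ the definitions give
\begin{equation}\label{eq4.2}
\begin{aligned}
H_j&=R(u_j)Y_{j-1}R(u_j)\tp,&\qquad Y_j&=L^{\ell_j+1}P(u_j)X_{j-1}P(u_j)\tp,\\
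s_j&=s_{j-1}+f\tp H_jf,& X_j&=s_jee\tp+\delta^{\ell_j}H_{j-1}.
\end{aligned}
\end{equation}
Therefore
\begin{equation}\label{eq4.3}
H_{j+1}=L^{\ell_j+1}M_j\left(s_{j-1}ee\tp+\delta^{\ell_{j-1}}H_{j-2}\right)M_j\tp\quad\forall j\ge2.
\end{equation}

We first bound all the spectral radii from below.

\begin{lem}\label{lem4.1}
There is a constant $c=c(k)>0$ such that $\rho(D(w))\ge\max\{2,\,c|w|^{k-1}\}$ for every nonempty word $w$ in the letters $0,1,\#$.
\end{lem}

\begin{proof}
Write $n=|w|$ and $\rho(D(w))=L^t=2^{kt}$. We will show that
\begin{equation}\label{eq4.4}
t\ge1/2\quad\textrm{and}\quad n\le4t^22^t.
\end{equation}
This suffices, because $k\ge2$ and $t^22^t=O(2^{kt/(k-1)})$ for $t\ge1/2$.

If $w$ has no separator, then $(0,\mathrm{diag}(1,0,0),0,0)$ is an eigenvector of $D(w)$ with eigenvalue $(4L)^n$. So $t\ge n$ and (\ref{eq4.4}) holds.

Otherwise, since cyclic shifts of $w$ do not change the spectral radius, we may assume $w=u_1\#\dotsm u_J\#$. Repeat $w$ periodically and start from the state $(1,0,0,0)$. The trajectory stays in the cone, so $1=s_0\le s_1\le\dotsm$. By Gel'fand's formula,
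\begin{equation}\label{eq4.5}
L^t\ge\limsup_{N\to\infty}s_{NJ}^{1/N}.
\end{equation}
Call $j$ a \textit{break} if $\langle u_{j+1}\rangle\ne\langle u_j\rangle+1$. The square of a nonzero integer is at least $1$, so (\ref{eq4.1})--(\ref{eq4.3}) give
\begin{equation}\label{eq4.6}
s_{j+1}\ge L^{\ell_j+1}s_{j-1}\quad\textrm{at every break }j\ge2.
\end{equation}
Let $\nu$ be the number of breaks in one period, and let $\ell=1+\max_j\ell_j$. Choose $j_0\ge2$ with $\langle u_{j_0}\rangle$ maximal. Then $j_0$ is a break and $\ell_{j_0}+1=\ell$. The breaks cut the cyclic list of the $J$ numbers $\langle u_j\rangle$ into $\nu$ runs of consecutive positive integers, all less than $2^\ell$. Hence
\begin{equation}\label{eq4.7}
n\le\ell J\le\ell\nu2^\ell.
\end{equation}

The sequence $s_{j+1}s_j$ is nondecreasing, and by (\ref{eq4.6}) it gains a factor at least $L^{\ell_j+1}$ at each break $j\ge2$. So (\ref{eq4.5}) yields
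\begin{equation*}
2t\ge\max\{\nu,\ell\}\ge1.
\end{equation*}
If $J=1$, then $n=\ell\le2t$ and (\ref{eq4.4}) holds. If $J\ge2$, then $s_{j+J-1}\ge s_{j+1}\ge L^\ell s_{j-1}$ for $j=j_0,j_0+J,j_0+2J,\dotsc$. In this case (\ref{eq4.5}) gives $t\ge\ell$, and (\ref{eq4.7}) gives $n\le2t^22^t$. This completes the proof of Lemma~\ref{lem4.1}.
\end{proof}

Let $\omega=\omega_1\omega_2\dotsm$ be the \textit{counting law}, that is, the law $u_1\#u_2\#\dotsm$ with $\langle u_j\rangle=j$ for all $j$. Along $\omega$ the norms grow with an exponent that exceeds the one in Lemma~\ref{lem4.1} by at most $5$, however large $k$ is.

\begin{lem}\label{lem4.2}
There is a constant $C=C(k)$ such that $\|D(\omega_1\dotsm\omega_n)\|\le Cn^{k+4}$ for all $n\ge1$.
\end{lem}

\begin{proof}
Take any initial state of norm at most $1$. All constants below depend only on $k$. The matrix $M_j$ is nonnegative with row sums $j$, $j+1$ and $1$, so $\|M_j\|\le3j$. Moreover $L^{\ell_j+1}\le(2j)^k$, and $\delta^{\ell_{j-1}}\le(j/2)^{-2k-6}$ for $j\ge2$. By (\ref{eq4.1}) we have $f\tp M_je=0$, so the first term of (\ref{eq4.3}) contributes nothing to $s_{j+1}$. Hence there is a constant $B\ge1$ such that, for $j\ge2$,
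\begin{align*}
\|H_{j+1}\|&\le Bj^{k+2}|s_{j-1}|+Bj^{-k-4}\|H_{j-2}\|,\\
|s_{j+1}|&\le|s_j|+Bj^{-k-4}\|H_{j-2}\|.
\end{align*}
Put
\begin{equation*}
\mu_j=\max_{0\le i\le j}\max\left\{|s_i|,\ \frac{\|H_i\|}{B(i+1)^{k+2}}\right\}.
\end{equation*}
Then $\|H_{j-2}\|\le Bj^{k+2}\mu_j$, and the two inequalities give $\mu_{j+1}\le(1+B^2j^{-2})\mu_j$ for $j\ge2$. So $\mu_j$ is bounded. Together with (\ref{eq4.2}), this shows that
\begin{equation*}
|s_j|+\|X_j\|=O(1)\quad\textrm{and}\quad\|Y_j\|+\|H_j\|=O\big((j+1)^{k+2}\big).
\end{equation*}
At an arbitrary time $n$, some number $j\le n$ of separators has been read, followed by a prefix $u$ of $u_{j+1}$. The state is then
\begin{equation*}
\left(s_j,\ L^{|u|}P(u)X_jP(u)\tp,\ R(u)Y_jR(u)\tp,\ \delta^{|u|}H_j\right).
\end{equation*}
Here $L^{|u|}\le(j+1)^k$, and $P(u)$ and $R(u)$ have norm $O(j+1)$. So the state has norm $O((j+1)^{k+4})=O(n^{k+4})$.
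\end{proof}

\subsection{Proof of Theorem~\ref{thm1.5}}

We now couple the counter to the planar matrices of Section~\ref{sec3}.

\begin{proof}[Proof of Theorem~\ref{thm1.5}]
Choose $p\in(\beta,1-\alpha)$ with $2^p$ rational, and let $T,U,V$ be given by (\ref{eq1.2}) with $q=1-p$. Since $q>\alpha$, we can fix an integer $k\ge2$ such that
\begin{equation*}
\alpha':=(k-1)\vartheta>\alpha,\quad\textrm{where }\vartheta=\frac{q}{q+k+5}.
\end{equation*}
Let $\varphi_1,\dotsc,\varphi_{19}$ be the coordinate functionals of $Z$, and put $\varphi_0=-(\varphi_1+\dotsm+\varphi_{19})$. On $\R^{21}=\R^2\times Z$, with points $(\xi,\eta,z)$, define
\begin{gather*}
S_{\tT_a}=T\oplus D_a\quad(a=0,1,\#),\qquad
S_{\tU}=U\oplus2^{-k-5}I_{19},\qquad
S_{\tV}=V\oplus2^{k+6}I_{19},\\
S_{\tF_l}(\xi,\eta,z)=2\,(\xi,\ \eta+\varphi_l(z),\ z)\quad(l=0,\dotsc,19).
\end{gather*}
These are $25$ nonsingular rational matrices. They are block upper triangular with respect to the three variables $\xi$, $\eta$ and $z$.

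Step 1). We estimate $r_n$. Let $w$ be a word of length $n\ge1$ containing $i$ letters $\tU$, $j$ letters $\tV$, $g$ letters $\tF_l$ and $N$ letters $\tT_a$. The subscripts of these last $N$ letters spell a word $w'$. Put $\varrho=\rho(S(w))$. The first and last diagonal blocks of $S(w)$ give
\begin{equation}\label{eq4.8}
\varrho\ge2^{q(i-j)+g}\quad\textrm{and}\quad\varrho\ge2^{-(k+5)(i-j)+j+g}\rho(D(w')).
\end{equation}
We have $(1-\vartheta)q=\vartheta(k+5)$. So in the geometric mean of these two bounds with weights $1-\vartheta$ and $\vartheta$, the terms in $i-j$ cancel:
\begin{equation}\label{eq4.9}
\varrho\ge2^{g+\vartheta j}\rho(D(w'))^\vartheta.
\end{equation}
Here $\rho(D(w'))=1$ if $N=0$, and Lemma~\ref{lem4.1} applies if $N\ge1$.

If $g+j+N\ge1$, then (\ref{eq4.9}) gives $\varrho\ge2^\vartheta$. Otherwise $i\ge1$, and (\ref{eq4.8}) gives $\varrho\ge2^q$. Thus $\inf_nr_n>1$. Next, (\ref{eq4.9}) and Lemma~\ref{lem4.1} show that $g+j=O(\log\varrho)$ and $N=O(\varrho^{1/\alpha'})$. The first inequality of (\ref{eq4.8}) then shows that $i=O(\log\varrho)$. Hence $n=O(\varrho^{1/\alpha'})$, and so $r_n\ge cn^{\alpha'}\ge cn^\alpha$ for some $c>0$.

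Step 2). Every compact set $Q\subset\R^{21}$ on which $\eta\ne0$ is $\beta$-served. Indeed, given $\varepsilon>0$, take $j$ from Lemma~\ref{lem3.4} for the projection of $Q$ to the plane, and consider
\begin{equation*}
v=\tV^j\,\tU^i\,\tT_{\omega_1}\tT_{\omega_2}\dotsm\tT_{\omega_{2^{i+1}}}.
\end{equation*}
For $x\in Q$ let $v''=\tV^j$, and let $v'$ be the prefix of length $j+i+t$, with $t\le2^{i+1}$ as in that lemma. The planar component of $S(v')x$ is $O(2^{-pi})$. By Lemma~\ref{lem4.2}, its $Z$-component has norm at most
\begin{equation*}
2^{(k+6)j}\,2^{-(k+5)i}\,C\,2^{(i+1)(k+4)}\|z\|=O(2^{-i}).
\end{equation*}
Both estimates are uniform on $Q$, with $j$ fixed. Since $|v'|=O(2^i)$ and $\beta<p<1$, (\ref{eq3.1}) holds when $i$ is large.

Step 3). The set $\R^{21}\setminus\{0\}$ is the union of the three invariant sets
\begin{equation*}
\Omega_1=\{\xi\ne0,\ \eta=0,\ z=0\},\quad\Omega_2=\{\eta\ne0,\ z=0\},\quad\Omega_3=\{z\ne0\}.
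\end{equation*}
Each is a countable union of compact convex sets, and linear maps preserve compactness and convexity. By Lemma~\ref{lem3.2}\,(2), it suffices to show that a compact convex subset $Q$ of one of them is $\beta$-served.

If $Q\subset\Omega_1$, we use the word $\tV^j\tU^i$, as in Step~3) of the proof of Theorem~\ref{thm1.2}. If $Q\subset\Omega_2$, we use Step~2) above.

Finally let $Q\subset\Omega_3$. Its projection to $Z$ is a compact convex set that misses $0$, so some linear functional $\varphi$ is positive on it. After a small perturbation and a multiplication by a large integer, we may assume that $\varphi$ has integer coefficients and that $\eta+\varphi(z)>0$ on $Q$. As $\varphi_0+\dotsm+\varphi_{19}=0$, we can write $\varphi=\sum_{l=0}^{19}g_l\varphi_l$ with integers $g_l\ge0$. The word $w=\tF_0^{g_0}\dotsm\tF_{19}^{g_{19}}$ acts by
\begin{equation*}
(\xi,\eta,z)\mapsto2^{|w|}(\xi,\ \eta+\varphi(z),\ z).
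\end{equation*}
So $S(w)Q$ is $\beta$-served by Step~2), and $Q$ is $\beta$-served by Lemma~\ref{lem3.2}\,(1).

This completes the proof of Theorem~\ref{thm1.5}.
\end{proof}

\begin{remark}\label{rem4.3}
If a system with a fiber-chaotic law is simultaneously triangularizable over $\mathbb{C}$, then $r_n$ is bounded. Indeed, in that case $\log\rho(S(w))=\Phi(n_1,\dotsc,n_K)$, where $n_k$ counts the letter $k$ in $w$ and $\Phi$ is the maximum of $d$ linear forms. If $\Phi$ were positive on the simplex of probability vectors, then $m_n$ would grow exponentially, contrary to Theorem~\ref{thm1.3}. So $\Phi(\pi)\le0$ for some probability vector $\pi$. Rounding $n\pi$ to a nonnegative integer vector with sum $n$ gives $r_n=O(1)$.
\end{remark}

\section{Concluding remarks}\label{sec5}

We have shown that fiber chaos of order $\beta$ is compatible with growth $n^\alpha$ of all products exactly when $\alpha+\beta<1$. For norms this holds in every dimension $d\ge2$ (Theorem~\ref{thm1.2}), and for spectral radii it holds in dimension $21$ (Theorem~\ref{thm1.5}). For an individual system, the distance from the endpoint is bounded below in terms of its joint spectral radius and its stabilization radius (Theorem~\ref{thm1.3}).

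\subsection{Pointwise fiber chaos}

There is no such threshold when the law may depend on the initial state. Multiply the three matrices (\ref{eq1.2}) by a constant $\lambda$ with $1<\lambda<1/\widetilde\rho$. In the new system every nonzero state can still be driven arbitrarily close to the origin, and also arbitrarily far from it. Doing these alternately shows that the system is pointwise fiber-chaotic in the sense of \cite[Section~6.2]{DHHX}. But $m_n$ now grows exponentially, so by Theorem~\ref{thm1.2} there is no fiber-chaotic law. In particular, Question~2 of \cite{DHHX} has a negative answer.

\subsection{Irreducibility and dimension}

Both of our constructions have an invariant line, whereas Theorem~\ref{thm1.3} needs no algebraic assumption.

\begin{que}
Which pairs $(\alpha,\beta)$ occur in Theorem~\ref{thm1.2} for irreducible systems of a given dimension $d$?
\end{que}

We have not tried to minimize the dimension in Theorem~\ref{thm1.5}. By Remark~\ref{rem4.3}, any smaller example would also have to be non-triangularizable.

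\begin{que}
What is the least $d$ for which a $d$-dimensional system with $r_n\to\infty$ can have a fiber-chaotic law?
\end{que}

\end{document}
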